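\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Bin}{Bin}
\numberwithin{equation}{section}

\begin{document}

\title{Weak Players and the Singularity of the Mean Field Contest}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the stopping contest of Nutz and Zhang when the players share an initial value but have privately known, i.i.d.\ coefficients with nonpositive drift. Equilibria are symmetric throughout. For identical driftless players, Nutz and Zhang observed that the optimal mean field reward delivers only half of the optimal performance in large $n$-player games. We ask whether this failure survives heterogeneity. For a fixed population, the limiting fraction depends on the type distribution only through the mean field value and the weakest type in the support. It equals one if and only if there are arbitrarily weak types, and even then the convergence is at best logarithmic. A vanishing fraction of weak players can double the performance; the critical number of such players is of order $\sqrt n$. We then determine the optimal $n$-player performance to second order, over all rank-based rewards. For a target quantile $\alpha$ and any fixed population, it is attained by adding $\sqrt{2\alpha(1-\alpha)n\log n}$ prizes to the mean field design, and the shortfall from the mean field value is asymptotically $\sqrt2$ times that of a planner who dictates a common strategy.
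\end{abstract}

\section{Introduction}

We consider $n$ players who stop privately observed Brownian motions with drift, started at $x_0>0$ and absorbed at zero. A principal pays them by rank and wants to maximize the expectation of $Y_n$, the $k$-th highest stopping level, where $k=\lceil\alpha n\rceil$. For identical players, Nutz and Zhang~\cite{NZ} solved the mean field version of this problem: equal prizes go to the top fraction $\alpha$, and in equilibrium everybody plays until reaching either zero or a certain level $b$. We call this reward, used in the $n$-player game, the \emph{proxy}. They found numerically that for zero drift the proxy yields only $b/2$ as $n\to\infty$, and traced the loss to the singular form of the mean field equilibrium.

Singularities of this kind are often artifacts of assuming identical players. We therefore ask what the proxy achieves when the players differ in skill, and which players determine the answer. Skill is measured by the \emph{handicap} $\theta=-2\mu/\sigma^2$, where $\mu\le0$ is the drift and $\sigma$ the volatility. Handicaps are private and i.i.d.\ with law~$\pi$. Our results hold for all symmetric equilibria; we do not treat asymmetric equilibria or positive drifts.

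The contest is due to Seel and Strack~\cite{SS}, who also treat two players with different coefficients. Private information about the initial value is studied in~\cite{FH}, and about ability in a related static game in~\cite{FN}. The $n$-player design problem for identical players was posed in~\cite{NZb}, where it is solved for zero drift and partially for other drifts. Limits of contests with many heterogeneous players are the subject of~\cite{OS}. There the equilibrium behavior of most players is approximated, whereas our problem turns on the roughly $\sqrt n$ players who stop where the limiting distribution has no mass.

\paragraph{Performance of the Proxy.}
Heterogeneity does not remove the singularity: the mean field optimum is still attained by a two-point distribution on $\{0,b\}$, with $b$ determined by an average over~$\pi$. Nevertheless, it changes the limit of the $n$-player game. If $\theta^*$ is the supremum of the support of $\pi$, Theorem~\ref{th:limit} shows that $Y_n$ has a limit law with density proportional to $e^{\theta^*x}$ on $[0,b]$ (a point mass at $b$ if $\theta^*=\infty$), so that
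\[
\frac{E[Y_n]}{b}\longrightarrow \frac{1}{1-e^{-\theta^*b}}-\frac1{\theta^*b}\in[1/2,1].
\]
Thus the proxy is asymptotically optimal exactly when handicaps are unbounded. The frequency of the weak types is almost irrelevant: it may tend to zero, provided that their expected number is much larger than $\sqrt n$. For example, take $x_0=1$ and $\alpha=1/2$. With driftless players, the expected median tends to $1$. If a fraction $n^{-1/3}$ of the players is given the handicap $10$, the mean field model is unchanged, but the limit \emph{rises} to about $1.9$. We also find the limit law for a minority of critical size (Proposition~\ref{pr:critical}) and the logarithmic rates for unbounded handicaps with regular tails (Theorem~\ref{th:rate}).

The mechanism is as follows. The probability of winning by stopping at $x\in(0,b)$ is essentially $P(Y_n\le x)$. Of the order of $\sqrt n$ players stopping in the gap suffice to change this probability, so it is competed down to the lowest value that a sufficiently numerous type accepts. Weak players have the least to gain from continuing, and hence accept the lowest value. But a low chance of winning at $x$ means that $Y_n$ is likely to exceed $x$.

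\paragraph{Optimal Reward Design.}
In contrast to the performance of the proxy, the correction that it needs is universal. Theorem~\ref{th:design} shows for every fixed $\pi$ that the best performance over all reward vectors is $b$ minus an explicit multiple of $\sqrt{\log n/n}$, up to smaller terms. It is attained to this order by equal prizes for the top $\alpha n+\sqrt{2\alpha(1-\alpha)n\log n}$ ranks, so the principal need not know $\pi$. In the mean field model of~\cite{NZ}, rewards are as effective as dictating the strategy. For large finite $n$, the shortfall under the best rewards is $\sqrt2$ times that of a planner. To our knowledge these asymptotics are new even for identical players, where they identify the slow rate seen numerically in~\cite[Section~5.3]{NZ}. The main difficulty is the bound over all rewards, since no formula for the equilibrium is available with a general $\pi$.

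\section{Equilibrium with Unequal Players}\label{se:model}

Fix $x_0>0$ and $\alpha\in(0,1)$, and set $k=\lceil\alpha n\rceil$ and $\omega=\sqrt{\alpha(1-\alpha)}$. We always take $n$ large. We identify a distribution with its cdf and write $\Phi$ for the standard normal cdf. The letter $C$ denotes positive constants, independent of $n$, that may change from line to line. Monotonicity is non-strict unless stated otherwise.

A player of type $\theta\ge0$ observes $x_0+\mu t+\sigma W_t$, absorbed at zero, where $-2\mu/\sigma^2=\theta$. She chooses a finite, possibly randomized stopping time. With the scale function $s_\theta(x)=\int_0^xe^{\theta t}dt$, the attainable laws of her stopping level are
\[
\cF_\theta=\Big\{\text{distributions $G$ on $\R_+$}:\ \int s_\theta\,dG\le s_\theta(x_0)\Big\};
\]
see \cite{Hall} and \cite[Lemma~2.1]{NZ}. By Jensen's inequality, they have mean at most $x_0$. The function $s_\theta'(x)/s_\theta(x)=\theta/(1-e^{-\theta x})$ is increasing in $\theta$ and lies between $\theta\vee x^{-1}$ and $\theta+x^{-1}$. Hence, for $0\le x\le x'$ with $x'>0$,
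\begin{equation}\label{eq:scale}
\frac{s_\theta(x)}{s_\theta(x')}\text{ is decreasing in }\theta,\qquad
\frac{x}{x'}e^{-\theta(x'-x)}\le\frac{s_\theta(x)}{s_\theta(x')}\le\frac{x}{x'}\wedge e^{-\theta(x'-x)}.
\end{equation}

Types are private and i.i.d.\ with law $\pi$ on $\R_+$. Brownian motions and randomizations are independent across players. A \emph{strategy} is a kernel $(F_\theta)$ with $F_\theta\in\cF_\theta$. If all players use it, their stopping levels are i.i.d.\ with law $F=\int F_\theta\,\pi(d\theta)$, and $Y_n$ denotes the $k$-th largest. Let
\[
p_\theta(x)=\frac{s_\theta(x_0)}{s_\theta(x\vee x_0)},\qquad H(x)=\int p_\theta(x)\,\pi(d\theta).
\]
Markov's inequality gives $F_\theta[x,\infty)\le p_\theta(x)$ and $F[x,\infty)\le H(x)$. By~\eqref{eq:scale}, $xH(x)$ is decreasing on $[x_0,\infty)$. For $x>x_0$ we have
\begin{equation}\label{eq:lip}
0<-p_\theta'(x)\le(\theta+x^{-1})e^{-\theta(x-x_0)}\le (x-x_0)^{-1}+x^{-1}.
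\end{equation}
Thus $H$ maps $(x_0,\infty)$ onto $(0,1)$ and is $C^1$ there, with $H'<0$. We set
\[
b=H^{-1}(\alpha).
\]

\begin{remark}\label{rk:MF}
The number $b$ is the value of the mean field design problem, where performance is measured by $\inf\{x:F(x)>1-\alpha\}$ as in \cite[Section~4]{NZ}. Indeed, $F(x)\ge1-H(x)>1-\alpha$ for $x>b$, so no strategy achieves more than $b$. If all types stop on leaving $(0,b)$, then $F=(1-\alpha)\delta_0+\alpha\delta_b$ achieves $b$. Under the reward $1_{[0,\alpha)}$, the payoff for stopping at $x$ against this $F$ is $1_{[b,\infty)}(x)$, so the strategy is a mean field equilibrium.
\end{remark}

In the $n$-player game, a \emph{reward vector} satisfies $R_1\ge\dots\ge R_n=0$ and $R_1>0$. Ties are broken uniformly at random. Let $\bar R=\frac1n\sum_i R_i$ and
\[
g(y)=\sum_{i=1}^nR_i\binom{n-1}{i-1}y^{n-i}(1-y)^{i-1}.
\]
Then $g(0)=0$, $\int_0^1g=\bar R$ and, on $(0,1)$,
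\begin{equation}\label{eq:gprime}
g'(y)=(n-1)\sum_{i=1}^{n-1}(R_i-R_{i+1})\binom{n-2}{i-1}y^{n-1-i}(1-y)^{i-1}>0.
\end{equation}
The expected payoff $\xi^F(x)$ for stopping at $x$ against $F$ lies between $g(F(x-))$ and $g(F(x))$, and $\int\xi^FdF=\bar R$ by symmetry. A strategy is a (symmetric) \emph{equilibrium} if $\int\xi^Fd\tilde F\le\bar R$ for the law $\tilde F$ of every other strategy.

\begin{proposition}\label{pr:eq}
For every $\pi$ and every reward vector there exists an equilibrium. In any equilibrium, $F$ is atomless, so that $\xi^F=u:=g\circ F$. Moreover, for $\pi$-a.e.\ $\theta$ there are $A_\theta,B_\theta\ge0$ such that $\ell_\theta=A_\theta+B_\theta s_\theta$ satisfies
\begin{equation}\label{eq:dual}
u\le\ell_\theta\text{ on }\R_+,\qquad u=\ell_\theta\text{ on }\supp F_\theta,\qquad \ell_\theta(x_0)=\int u\,dF_\theta=:v_\theta.
\end{equation}
\end{proposition}

The tools in the proof are standard: see \cite{FH} for the use of such majorants in contests, and \cite[Section~3.1]{NZ} for the perturbation of atoms.

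\begin{proof}
Identify a strategy with the measure $\Gamma=\pi(d\theta)F_\theta(dx)$. The set of strategies is convex, and it is tight by the bound on the means. It is weakly closed, because feasibility means that $\int\varphi(\theta)s_\theta(x)/s_\theta(x_0)\,d\Gamma\le\int\varphi\,d\pi$ for all bounded continuous $\varphi\ge0$. Hence it is compact.

The function $\Psi(\tilde\Gamma,\Gamma)=\int g(F(x-))\,\tilde F(dx)$ is affine in $\tilde\Gamma$. It is lower semicontinuous in $\Gamma$ by the portmanteau theorem and Fatou's lemma, and $\Psi(\Gamma,\Gamma)\le\bar R$. On a compact convex set, these three properties imply by Fan's minimax inequality~\cite{Fan} that some $\Gamma$ satisfies
\begin{equation}\label{eq:fan}
\Psi(\tilde\Gamma,\Gamma)\le\bar R\quad\text{for all }\tilde\Gamma.
\end{equation}
Every equilibrium also satisfies~\eqref{eq:fan}. Given~\eqref{eq:fan}, consider
\[
\tilde F_\theta=p_\theta(x_0+\eps)F_\theta(\cdot-\eps)+(1-p_\theta(x_0+\eps))\delta_0.
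\]
This is feasible because $s_\theta(\cdot+\eps)$ is an increasing affine function of $s_\theta$. Letting $\eps\downarrow0$ in~\eqref{eq:fan} yields $\int g(F)\,dF\le\int_0^1g$. As $g$ is strictly increasing, $F$ has no atoms. Then~\eqref{eq:fan} is exactly the equilibrium property.

Now take an equilibrium. Let $\bar v_\theta$ be the concave envelope of $u\circ s_\theta^{-1}$ evaluated at $s_\theta(x_0)$. Since $u$ is continuous, $\bar v_\theta$ is the supremum of the payoffs from the exit times of intervals around $x_0$ with rational endpoints. Each of these countably many deviations is profitable only for a null set of types, so $v_\theta\ge\bar v_\theta$ a.e. A supporting line of the envelope gives $\ell_\theta=A_\theta+B_\theta s_\theta\ge u$ with $\ell_\theta(x_0)=\bar v_\theta$. Here $A_\theta,B_\theta\ge0$ because $u\ge0$, $s_\theta(0)=0$ and $s_\theta(\infty)=\infty$. Thus $v_\theta\le\int\ell_\theta\,dF_\theta\le\ell_\theta(x_0)\le v_\theta$, and~\eqref{eq:dual} follows.
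\end{proof}

From now on we discard the null set of types for which~\eqref{eq:dual} fails. For the remaining types, $u(x)p_\theta(x)\le\ell_\theta(x)p_\theta(x)\le v_\theta$. Integrating over $\theta$ gives
\begin{equation}\label{eq:uH}
u(x)H(x)\le\bar R,\qquad x\ge0.
\end{equation}

For any strategy we may write $Y_n=F^{-1}(U)$, where $F^{-1}$ is the left-continuous inverse and $U$ is the $k$-th largest of $n$ independent uniform variables.

\begin{lemma}\label{le:tail}
For any strategy, $F^{-1}(y)\le b\vee\frac{\alpha b}{1-y}$ and $E[(Y_n-b)^+]\le Cb/\sqrt n$, where $C$ depends only on $\alpha$.
\end{lemma}

\begin{proof}
If $x=F^{-1}(y)\ge b$, then $1-y\le H(x)\le\alpha b/x$. This is the first claim, and it implies $(Y_n-b)^+\le b|\alpha/(1-U)-1|$. The first two moments of $1/(1-U)$ are $\frac{n}{k-1}$ and $\frac{n(n-1)}{(k-1)(k-2)}$, so that $E[(\alpha/(1-U)-1)^2]=O(1/n)$.
\end{proof}

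\section{Performance of the Mean Field Proxy}\label{se:proxy}

In this section and the next, the reward is the proxy $R_i=1_{\{i\le k\}}$. The type distribution $\pi_n$ may depend on $n$. We assume that $\pi_n\to\pi$ weakly, and $b$ refers to the limit $\pi$. For each $n$ we fix an arbitrary equilibrium.

\begin{theorem}\label{th:limit}
Suppose that $\theta^*\in[0,\infty]$ has the following properties:
\begin{itemize}
\item[(a)] $\sqrt n\,\pi_n(\theta,\infty)\to0$ for every $\theta>\theta^*$;
\item[(b)] for every $\theta\in[0,\theta^*)$ there is $\theta'<\infty$ with $\sqrt n\,\pi_n[\theta,\theta']\to\infty$.
\end{itemize}
Then $Y_n$ converges in law. The limit has cdf $s_{\theta^*}(x)/s_{\theta^*}(b)$ on $[0,b]$ if $\theta^*<\infty$, and is $\delta_b$ if $\theta^*=\infty$. Moreover,
\[
E[Y_n]\to b\,\Lambda(\theta^*b),\quad\text{where}\quad\Lambda(t)=\frac1{1-e^{-t}}-\frac1t,\quad\Lambda(0)=\frac12,\quad\Lambda(\infty)=1.
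\]
If $\pi_n=\pi$ for all $n$, this applies with $\theta^*=\sup\supp\pi$. In that case, $E[Y_n]\to b$ if and only if $\pi$ has unbounded support.
\end{theorem}

\begin{remark}
The limiting performance is not a function of the mean field model. Let $\pi_n=(1-\eps_n)\delta_0+\eps_n\nu$ for a fixed distribution $\nu$ and $\eps_n\to0$. The mean field model is then the driftless one of~\cite{NZ}. If $\sqrt n\eps_n\to0$, then $E[Y_n]\to b/2$. If $\sqrt n\eps_n\to\infty$, then $\theta^*=\sup\supp\nu$, and every limit in $[b/2,b]$ occurs for some~$\nu$.
\end{remark}

Even where the proxy is asymptotically optimal, its convergence is very slow.

\begin{theorem}\label{th:rate}
Let $\pi_n=\pi$ for all $n$.
\begin{itemize}
\item[(i)] We always have $\liminf_n\,(b-E[Y_n])\log n\ge2(b-x_0)$.
\item[(ii)] Suppose $\log\pi[\theta,\theta+1)=-\lambda\theta^\gamma+o(\theta^\gamma)$ as $\theta\to\infty$, where either $\gamma=1$ and $\lambda\ge0$, or $\gamma>1$ and $\lambda>0$. Set
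\[
t_n=\frac{\log n}{2(\lambda+b-x_0)}\quad\text{if }\gamma=1,\qquad t_n=\Big(\frac{\log n}{2\lambda}\Big)^{1/\gamma}\quad\text{if }\gamma>1.
\]
Then $t_n(b-Y_n)$ converges in law to a standard exponential variable, and $b-E[Y_n]\sim1/t_n$.
\end{itemize}
\end{theorem}

Pareto distributions have $\gamma=1$ and $\lambda=0$, so the constant in~(i) is sharp.

Finally, we describe a minority of critical size. Fix $0\le\theta_0<\theta_1$ and $m>0$. Let $\pi=\delta_{\theta_0}$ and $G=s_{\theta_0}/s_{\theta_0}(b)$. For $\zeta\in\R$, define $a_\zeta<a'_\zeta$ by $G(a_\zeta)=\Phi(\zeta)$ and $G(a'_\zeta)=\Phi(\zeta+m)$. Let $\ell^\zeta$ be the affine function of $s_{\theta_1}$ that agrees with $G$ at these two points.

\begin{proposition}\label{pr:critical}
Let $\pi_n=(1-\eps_n)\delta_{\theta_0}+\eps_n\delta_{\theta_1}$ with $\sqrt n\eps_n\to\omega m$. The equation
\begin{equation}\label{eq:zeta}
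\ell^\zeta(x_0)=\frac1m\int_\zeta^{\zeta+m}\Phi(z)\,dz
\end{equation}
has a unique solution $\zeta$, and $Y_n$ converges in law to the cdf $G\wedge\ell^\zeta$ on $[0,b]$.
\end{proposition}

\section{Proofs for Section~\ref{se:proxy}}

We suppress the index $n$ in $F,g,u$. Let $H_n$ be the function $H$ for $\pi_n$, and set
\[
b_n=H_n^{-1}(k/n),\qquad b_n'=b_n+n^{-1/3}.
\]
As $p_\theta(x)$ is bounded and continuous in $\theta$, we have $H_n\to H$ and $b_n\to b$. If $\pi_n=\pi$, then $b_n=b+O(1/n)$.

For the proxy, $g(y)=P(\Bin(n-1,1-y)\le k-1)$, whereas $P(Y_n\le x)=P(\Bin(n,1-F(x))\le k-1)$. Stirling's formula therefore yields
\begin{equation}\label{eq:stirling}
g'\le C\sqrt n,\qquad 0\le u(x)-P(Y_n\le x)\le C/\sqrt n.
\end{equation}
With $y_n=(n-k)/(n-1)$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
|g(y)-1_{\{y>y_n\}}|\le e^{-2(n-1)(y-y_n)^2}.
\end{equation}
We also have
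\begin{equation}\label{eq:apriori}
u(x)\le x/b_n\quad\text{on }[x_0,b_n],\qquad u(b_n')\to1.
\end{equation}
The first part follows from~\eqref{eq:uH} because $xH_n(x)$ is decreasing. The second follows from~\eqref{eq:hoeff} and $1-F(b_n')\le H_n(b_n')\le(k/n)b_n/b_n'$.

\subsection{Comparing the Payoff with a Scale Function}

Given a sequence $\theta_n\ge0$, write $G_n=s_{\theta_n}/s_{\theta_n}(b_n)$. The first lemma says that only types weaker than $\theta_n$ can push $u$ below $G_n$.

\begin{lemma}\label{le:lower}
Let $\theta_n=O(\log n)$ and $x_n\in[0,b_n]$. If $\sqrt n\int_{(\theta_n,\infty)}p_\theta(x_n)\,\pi_n(d\theta)\to0$, then $u(x_n)\ge G_n(x_n)-o(1)$.
\end{lemma}

\begin{proof}
Let $S$ consist of $b_n'$ and of all points of $[x_n,b_n']$ that lie in $\supp F_\theta$ for some $\theta\le\theta_n$. At a point $x$ of the second kind, \eqref{eq:dual}, $A_\theta\ge0$ and~\eqref{eq:scale} give
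\[
u(x)=\ell_\theta(x)\ge\ell_\theta(b_n')\frac{s_\theta(x)}{s_\theta(b_n')}\ge u(b_n')\frac{s_{\theta_n}(x_n)}{s_{\theta_n}(b_n')}.
\]
The resulting bound on $u(x)$ also holds at $b_n'$, and by continuity at $r=\inf S$. Since $u(b_n')\to1$ and $\theta_n(b_n'-b_n)\to0$, we obtain $u(r)\ge G_n(x_n)-o(1)$. Only types above $\theta_n$ charge $(x_n,r)$, so $F(r)-F(x_n)=o(n^{-1/2})$ by assumption. Now~\eqref{eq:stirling} shows that $u(r)-u(x_n)\to0$.
\end{proof}

Conversely, if $u$ exceeds $G_n$, all weaker types want to stop inside the gap, and there is room for only about $\sqrt n$ of them.

\begin{lemma}\label{le:upper}
Suppose that
\[
\sqrt{\frac{n}{\log(2+\theta_n)}}\int_{[\theta_n,\infty)}p_\theta(b_n)\,\pi_n(d\theta)\to\infty,
\]
and let $\eps>0$. For large $n$, we have $u\le(1+\eps)G_n$ on $[x_0,b_n]$ and $u\le G_n+\eps$ on $[0,x_0)$.
\end{lemma}

\begin{proof}
Suppose that the claim fails at points $x_n$, along a subsequence. Let $\beta=b_n-\delta/(1+\theta_n)$, where $\delta\in(0,(b-x_0)/2)$ is a small constant. We first show that for some $\eta>0$ and all large $n$,
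\begin{equation}\label{eq:gain}
v_\theta\ge(1+\eta)p_\theta(\beta)\quad\text{for all }\theta\ge\theta_n.
\end{equation}

(i) Case $x_n\ge x_0$. By~\eqref{eq:scale}, $G_n(\beta)\ge(1-\delta/b_n)e^{-\delta}$, so $(1+\eps)G_n(\beta)\ge1+\eps/2$ if $\delta$ is small. As $(1+\eps)G_n(x_n)<u(x_n)\le1$, it follows that $x_n<\beta$. Using~\eqref{eq:scale} again,
\[
v_\theta\ge u(x_n)p_\theta(x_n)\ge u(x_n)\frac{G_n(\beta)}{G_n(x_n)}p_\theta(\beta)\ge(1+\eps/2)p_\theta(\beta).
\]

(ii) Case $x_n<x_0$. Write $s_\theta(x_0)=(1-w)s_\theta(x_n)+ws_\theta(b_n')$, so that $0\le w\le p_\theta(b_n')\le x_0/b_n$. Since $u(x_n)>G_n(x_n)+\eps\ge s_\theta(x_n)/s_\theta(b_n')+\eps$, we obtain from~\eqref{eq:dual} that
\[
v_\theta\ge(1-w)u(x_n)+wu(b_n')\ge p_\theta(b_n')+(1-x_0/b_n)\eps-(1-u(b_n')).
\]
By~\eqref{eq:lip}, $p_\theta(\beta)-p_\theta(b_n')\le C(\delta+n^{-1/3})$ with $C$ independent of $\theta$ and $\delta$. For small $\delta$ we thus have $v_\theta\ge p_\theta(\beta)+\eta$ with a constant $\eta>0$. This completes the proof of~\eqref{eq:gain}.

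On the other hand, $v_\theta\le\int_{[0,\beta)}u\,dF_\theta+p_\theta(\beta)$ because $u\le1$. Combining this with~\eqref{eq:gain} and integrating over $\theta\ge\theta_n$,
\[
\eta\int_{[\theta_n,\infty)}p_\theta(b_n)\,\pi_n(d\theta)\le\int_{[0,\beta)}u\,dF=\int_0^{F(\beta)}g(y)\,dy.
\]
By~\eqref{eq:apriori}, $1-g(F(\beta))\ge\delta/((1+\theta_n)b_n)$. Hence~\eqref{eq:hoeff} gives $F(\beta)\le y_n+C\sqrt{\log(2+\theta_n)/n}$. It also gives $\int_0^{y_n}g\le C/\sqrt n$. The right-hand side of the last display is therefore at most $C\sqrt{\log(2+\theta_n)/n}$, contradicting the assumption.
\end{proof}

\subsection{Identifying the Limits}

\begin{proof}[Proof of Theorem~\ref{th:limit}.]
Fix $x\in(0,b)$; we apply the two lemmas with constant sequences $\theta_n=\theta$. For $\theta>\theta^*$, (a) and Lemma~\ref{le:lower} yield $\liminf u(x)\ge s_\theta(x)/s_\theta(b)$. For $\theta<\theta^*$, the integral in Lemma~\ref{le:upper} is at least $p_{\theta'}(b_n)\pi_n[\theta,\theta']$, and for $\theta=0$ it equals $k/n$. In both cases the lemma applies and yields $\limsup u(x)\le s_\theta(x)/s_\theta(b)$. Letting $\theta\to\theta^*$ and using~\eqref{eq:stirling}, we obtain the stated limit of $P(Y_n\le x)$.

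Lemma~\ref{le:tail}, applied to $\pi_n$, shows that $E[(Y_n-b)^+]\to0$. Thus both the laws and the means converge. For finite $\theta^*$, the limiting mean is $b-\int_0^bs_{\theta^*}(x)/s_{\theta^*}(b)\,dx=b\Lambda(\theta^*b)<b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}.]
We start with (ii). Fix $\eps\in(0,1)$ and $r>0$, and let $x_n=b_n-r/t_n$. For $\theta_n=(1+\eps)t_n$, the tail assumption and~\eqref{eq:scale} give
\[
\int_{(\theta_n,\infty)}p_\theta(x_n)\,\pi(d\theta)\le\pi(\theta_n,\infty)\,e^{-\theta_n(x_n-x_0)}\le n^{-(1+\eps)/2+o(1)}.
\]
By Lemma~\ref{le:lower},
\begin{equation}\label{eq:explower}
\liminf_nP(t_n(b_n-Y_n)\ge r)\ge e^{-(1+\eps)r}.
\end{equation}
For $\theta_n=(1-\eps)t_n$, the integral in Lemma~\ref{le:upper} is at least
\[
\pi[\theta_n,\theta_n+1)\,p_{\theta_n+1}(b_n)\ge n^{-(1-\eps)/2+o(1)}.
\]
Hence, for large $n$,
\[
P(Y_n\le x)\le u(x\vee x_0)\le(1+\eps)e^{-(1-\eps)t_n(b_n-x\vee x_0)},\qquad 0\le x\le b_n.
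\]
We have $t_n(b-b_n)\to0$, and $t_nE[(Y_n-b)^+]\to0$ by Lemma~\ref{le:tail}. Letting $\eps\downarrow0$ proves the convergence in law. Integrating the upper bound over $x$, and applying Fatou's lemma to~\eqref{eq:explower}, proves the convergence of the mean.

For $t_n=\log n/(2(b-x_0))$, the derivation of~\eqref{eq:explower} needs only $\pi(\theta_n,\infty)\le1$. Thus (i) also follows from Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:critical}.]
We index the two types by $0$ and $1$. We have $v_0=k/n+O(\eps_n)\to\alpha$. Moreover, $v_0=(1-p)A_0+p\,\ell_0(b_n')$, where $p=p_{\theta_0}(b_n')\to\alpha$ and $\ell_0(b_n')\ge u(b_n')\to1$. Hence $A_0\to0$ and $\ell_0(b_n')\to1$; that is, $\ell_0\to G$ locally uniformly.

Both $B_i$ are positive. Otherwise $\ell_i\ge\sup u=1$, so that $u=1$ on $\supp F_i$; this support meets $[0,x_0]$, where $u\le k/n$ by~\eqref{eq:uH}. By~\eqref{eq:dual} it follows that $u(x)<u(x')$ whenever $x<x'\in\supp F$. Thus $\supp F$ is an interval starting at zero, and $u=\ell_0\wedge\ell_1\wedge1$.

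As a function of $s_{\theta_0}$, the difference $\ell_1-\ell_0$ is strictly convex and tends to infinity. So $\{\ell_1\le\ell_0\}$ is an interval $[a_n,a_n']$, which carries $F_1$ and is null for $F_0$. It contains $x_0$ because $\ell_1(x_0)=\int\ell_1\,dF_1$. Therefore
\begin{equation}\label{eq:window}
F(a_n')-F(a_n)=\eps_n,\qquad\ell_1(x_0)=\frac1{\eps_n}\int_{F(a_n)}^{F(a_n')}g(y)\,dy.
\end{equation}
By the central limit theorem, $g(1-\alpha+\omega z/\sqrt n)-\Phi(z)\to0$ uniformly. Since $u(a_n)\le k/n$ and $u(a_n')\ge v_0$, the sequence $\sqrt n(F(a_n)-1+\alpha)/\omega$ is bounded. Pass to a subsequence with limit $\zeta$. Then $u(a_n)\to\Phi(\zeta)>0$ and $u(a_n')\to\Phi(\zeta+m)<1$, so eventually $a_n>0$ and $u=\ell_0=\ell_1$ at both endpoints. Consequently $a_n\to a_\zeta$, $a_n'\to a_\zeta'$ and $\ell_1\to\ell^\zeta$, and~\eqref{eq:window} becomes~\eqref{eq:zeta}.

In view of~\eqref{eq:stirling}, it remains to show that $\zeta$ is unique. Equation~\eqref{eq:zeta} reads
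\[
\frac{s_{\theta_1}(x_0)-s_{\theta_1}(a_\zeta)}{s_{\theta_1}(a'_\zeta)-s_{\theta_1}(a_\zeta)}=\frac1m\int_0^m\frac{\Phi(\zeta+t)-\Phi(\zeta)}{\Phi(\zeta+m)-\Phi(\zeta)}\,dt.
\]
The integrand is the cdf of the density proportional to $e^{-\zeta t-t^2/2}$ on $[0,m]$, so the right side lies in $(0,1)$ and is increasing in $\zeta$. The left side lies in $(0,1)$ only on the interval of $\zeta$ where $a_\zeta<x_0<a'_\zeta$, and it is strictly decreasing there.
\end{proof}

\section{Optimal Reward Design}\label{se:design}

We now fix an arbitrary distribution $\pi$ on $\R_+$. Let $V_n$ be the supremum of $E[Y_n]$ over all reward vectors and all associated equilibria. Let $\bar V_n$ be the supremum over all strategies; this is the value of a planner who prescribes the same type-dependent rule to all players. Set
\[
\rho_n=\frac{1}{|H'(b)|}\sqrt{\frac{\alpha(1-\alpha)\log n}{n}}.
\]

\begin{theorem}\label{th:design}
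As $n\to\infty$,
\[
b-V_n\sim\sqrt2\,\rho_n\qquad\text{and}\qquad b-\bar V_n\sim\rho_n.
\]
Moreover, $b-E[Y_n]\sim\sqrt2\,\rho_n$ for every sequence of equilibria under the rewards
\[
R_i=1_{\{i\le j_n\}},\qquad j_n=\Big\lceil\alpha n+\sqrt{2\alpha(1-\alpha)n\log n}\Big\rceil.
\]
\end{theorem}

For $\pi=\delta_0$, exact finite-$n$ descriptions of $V_n$ and $\bar V_n$ are given in \cite[Proposition~3.11]{NZb} and \cite{Pap}, respectively. Both rest on the linearity of the scale function.

We first introduce coordinates for the ranks near the target. Write $L=\sqrt{\log n}$ and define $y(z)$ by
\[
\log\frac{y(z)}{1-y(z)}=\log\frac{1-\alpha}{\alpha}+\frac{z}{\omega\sqrt n},\quad\text{so that}\quad y(z)=1-\alpha+\frac{\omega z}{\sqrt n}+O\Big(\frac{z^2}n\Big).
\]
Let $q(z)=F^{-1}(y(z))$ and $Z=y^{-1}(U)$; then $Y_n=q(Z)$. We use the following classical estimate \cite[Section~VII.6]{Feller}: at $o(n^{1/6})$ standard deviations from the mean, the ratio of a binomial tail to the corresponding normal tail tends to one. Its proof by Stirling's formula is uniform for success probabilities in a compact subset of $(0,1)$. In particular,
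\begin{equation}\label{eq:md}
P(Z\le z)\sim\Phi(z),\qquad P(Z>z)\sim\Phi(-z),\qquad\text{uniformly for }|z|\le4L.
\end{equation}

\subsection{Attaining the Bounds}

\begin{proof}[Proof of Theorem~\ref{th:design}---Lower bounds on the performance.]
The planner can ask all players to stop on leaving $(0,x)$, where $H(x)=1-y(-L)$. Then $x=b-(1+o(1))\rho_n$, and $P(Y_n\ne x)=P(Z\le-L)=O(n^{-1/2})$. Hence $\bar V_n\ge b-(1+o(1))\rho_n$.

Next, consider any equilibrium for the cut-off at $j_n$, and let
\[
\beta=H^{-1}(j_n/n)=b-(\sqrt2+o(1))\rho_n.
\]
By~\eqref{eq:uH}, $u(x)\le(x\vee x_0)/\beta$ for $x\le\beta$, and thus $(\beta-x)^+\le C(1-u(x))$ for all $x$. It follows that
\[
E[(\beta-Y_n)^+]\le C\,E[1-g(y(Z))].
\]
Here $1-g(y)=P(\Bin(n-1,1-y)\ge j_n)$. Using the binomial estimate for $|z|\le4L$ and monotonicity elsewhere, we have for all $z\in\R$ that
\[
1-g(y(z))\le C\Phi(-z-\sqrt2L)+n^{-2},\qquad P(Z\le z)\le C\Phi(z)+n^{-2}.
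\]
Let $N,N'$ be standard normal, with $N,N',Z$ independent. Then
\begin{align*}
E[1-g(y(Z))]&\le CP(Z+N\le-\sqrt2L)+n^{-2}\\
&\le CP(N'+N\le-\sqrt2L)+Cn^{-2}=O(n^{-1/2}).
\end{align*}
Hence $E[Y_n]\ge b-(\sqrt2+o(1))\rho_n$.
\end{proof}

\subsection{No Reward Does Better}

Set
\[
x_*=b-L^{-4},\qquad\Theta=\frac{2\log n}{b-x_0}.
\]
By~\eqref{eq:scale}, the types above $\Theta$ contribute at most $1/n$ to $F[x_*,\infty)$. The next lemma quantifies the cost of bringing more than a fraction $\alpha$ of the players close to $b$. It does not involve incentives.

\begin{lemma}\label{le:budget}
Let $c>0$. Along any sequence of $n$ and strategies with $F(x_*)\le y(-cL)$, we have $E[Y_n]\le b-(c-o(1))\rho_n$.
\end{lemma}

\begin{proof}
Let $x^*=q(2L)$. Then $x_*<x^*\le b+O(L/\sqrt n)$ by Lemma~\ref{le:tail}, so $w:=s_\Theta(x_*)/s_\Theta(x^*)\to1$ by~\eqref{eq:scale}. For $\theta\le\Theta$,
\[
s_\theta/s_\theta(x^*)\ge w1_{(x_*,\infty)}+(1-w)1_{[x^*,\infty)}.
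\]
Integrating against $F_\theta$ and then $\pi$ gives
\[
H(x^*)+\frac1n\ge w(1-y(-cL))+(1-w)(1-y(2L))=\alpha+(c-o(1))\frac{\omega L}{\sqrt n}.
\]
Thus $x^*\le b-(c-o(1))\rho_n$. Finally, $Y_n\le x^*+b1_{\{Z>2L\}}+(Y_n-b)^+$, and the last two terms have expectation $O(n^{-1/2})$.
\end{proof}

Call a sequence of strategies \emph{good} if $b-E[Y_n]\le C\rho_n$. By Lemma~\ref{le:tail}, such a sequence satisfies $E[(b-Y_n)^+]\le C\rho_n$, and hence $0\le(b-q(z))P(Z\le z)\le C\rho_n$ for $z\le0$. For fixed $d\in(0,1)$, \eqref{eq:md} then yields
\begin{equation}\label{eq:good}
b-n^{-(1-d^2)/2+o(1)}\le q(-dL-1)\le q(0)\le b.
\end{equation}
In particular, good strategies satisfy $F(x_*)\le y(-cL)$ for every $c<1$ and large $n$. In equilibrium this range of $c$ is larger, because no reward vector can make the marginal payoff fall off faster than a Gaussian density. This is the source of the factor $\sqrt2$.

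\begin{lemma}\label{le:sqrt2}
Consider a good sequence of equilibria for arbitrary reward vectors, and let $1<c<\sqrt2$. Then $F(x_*)\le y(-cL)$ for large $n$.
\end{lemma}

\begin{proof}
Suppose that $z_*:=y^{-1}(F(x_*))>-cL$ along a subsequence. Fix $c'\in(c,\sqrt2)$ and $d=1/\sqrt2$. Let $f=(g\circ y)'$ be the marginal payoff. We estimate $f$ at three points and then show that the estimates are incompatible.

\emph{Step 1: Bounds at support points.} Let $\theta$ be any type and $x\in\supp F_\theta$ with $x\ge x_*$. As $\supp F_\theta$ meets $[0,x_0]$, we have $A_\theta\le u(x_0)$. Moreover,
\[
B_\theta s_\theta(x)(1-p_\theta(x))=\ell_\theta(x)-\ell_\theta(x_0)\le u(x)-u(x_0),
\]
and $p_\theta(x)\le x_0/x_*$. Therefore, with $C$ independent of $\theta$ and $x$,
\begin{equation}\label{eq:slope}
u(x)-u(x_0)\le B_\theta s_\theta(x)\le C(u(x)-u(x_0)).
\end{equation}
By~\eqref{eq:dual} we also have
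\begin{equation}\label{eq:touch}
u(x')-u(x)\le B_\theta s_\theta(x)\Big(\frac{s_\theta(x')}{s_\theta(x)}-1\Big)\quad\text{for all }x'\ge0.
\end{equation}

\emph{Step 2: The marginal payoff drops.} By~\eqref{eq:good}, the interval $[q(-dL-1),q(-dL)]$ lies in $[b-n^{-1/4+o(1)},b]$, and in particular to the right of $x_*$. Its $F$-mass is of order $n^{-1/2}$, so it contains a point $\hat x\in\supp F_\theta$ for some $\theta\le\Theta$. Let
\[
\hat z=y^{-1}(F(\hat x))\in[-dL-1,-dL],\qquad D=u(\hat x)-u(x_0),\qquad x^\circ=q(n^{1/4}).
\]
We have $F(x_0)\le F(x_*)<y(-dL-1)$, so $D>0$ and $z_*<\hat z$. Lemma~\ref{le:tail} gives $x^\circ\le b+O(n^{-1/4})$. Apply \eqref{eq:scale}, \eqref{eq:slope} and~\eqref{eq:touch} at $x=\hat x$, with $x'=x_*$ and with $x'=x^\circ$. The result is
\begin{align}
u(\hat x)-u(x_*)&\ge D(1-x_*/\hat x)\ge Dn^{-o(1)},\label{eq:left}\\
u(x^\circ)-u(\hat x)&\le CD\Big(\frac{x^\circ}{\hat x}e^{\Theta(x^\circ-\hat x)}-1\Big)\le Dn^{-1/4+o(1)}.\label{eq:right}
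\end{align}
The left side of~\eqref{eq:left} is the integral of $f$ over $[z_*,\hat z]$, an interval of length at most $2L$. The left side of~\eqref{eq:right} dominates the integral over $[\hat z,\hat z+1]$. Hence there are $z_1\in(z_*,\hat z)$ and $z_2\in(\hat z,\hat z+1)$ with
\begin{equation}\label{eq:z12}
f(z_1)\ge Dn^{-o(1)},\qquad f(z_2)\le Dn^{-1/4+o(1)}.
\end{equation}

\emph{Step 3: The marginal payoff is not much larger at lower ranks.} Consider any type with $F_\theta[\hat x,x^\circ]>0$. Applying~\eqref{eq:slope} at a support point in this interval and using~\eqref{eq:right}, we find $A_\theta\ge u(x_0)-CD$. Hence $u\ge u(x_0)-CD$ on $\supp F_\theta$. As $F_\theta$ has mean at most $x_0$,
\[
x_0F_\theta[0,x_0]\ge(\hat x-x_0)F_\theta[\hat x,x^\circ].
\]
We integrate over these types and note that $F[\hat x,x^\circ]\ge y(n^{1/4})-y(0)$. This shows that the interval $\{x\le x_0:u(x)\ge u(x_0)-CD\}$ has $F$-mass at least a positive constant times $n^{-1/4}$. Since $F(x_0)\le y(0)$, its left endpoint $a$ satisfies $F(a)\le y(-2L)$. Thus the integral of $f$ over $[-2L,\hat z]$ is at most $u(\hat x)-u(a)\le CD$, and there is $z_0\in[-c'L-1,-c'L]$ with
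\begin{equation}\label{eq:z0}
f(z_0)\le CD.
\end{equation}

\emph{Step 4: The drop is too fast.} By~\eqref{eq:gprime} and $y'=y(1-y)/(\omega\sqrt n)$, the function $f/(1-y)^n$ is a nonnegative combination of powers of $y/(1-y)$. These are exponentials in $z$, so the function is log-convex. Therefore $\psi=\log(f/D)$ satisfies
\[
\psi''\ge n(\log(1-y))''=-\frac{y(1-y)}{\omega^2}=-1-o(1)\quad\text{uniformly on }[-2L,0].
\]
For the points $z_0<z_1<z_2$, this gives
\[
\psi(z_2)\ge\psi(z_1)+\frac{z_2-z_1}{z_1-z_0}\big(\psi(z_1)-\psi(z_0)\big)-\frac{1+o(1)}2(z_2-z_1)(z_2-z_0).
\]
The ratio $(z_2-z_1)/(z_1-z_0)$ is bounded because $z_1-z_0\ge(c'-c)L$. Moreover, $z_2-z_0\le(c'-d)L+2$. Inserting~\eqref{eq:z12} and~\eqref{eq:z0} and dividing by $L^2=\log n$, we obtain $-1/4\ge-(c'-d)^2/2$ in the limit. This contradicts $0<c'-d<1/\sqrt2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:design}---Upper bounds on the performance.]
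Choose strategies whose performance is within $1/n$ of $\bar V_n$. They are good by the lower bound already proved. By~\eqref{eq:good}, Lemma~\ref{le:budget} applies with every $c\in(0,1)$, so $\bar V_n\le b-(1-o(1))\rho_n$.

Similarly, choose rewards and equilibria whose performance is within $1/n$ of $V_n$. They are good, so by Lemma~\ref{le:sqrt2} we can apply Lemma~\ref{le:budget} with every $c\in(1,\sqrt2)$. Thus $V_n\le b-(\sqrt2-o(1))\rho_n$. Together with the lower bounds, this proves all claims.
\end{proof}

\begin{remark}
For $\pi=\delta_0$, the exact optimizer is a cut-off at some rank $k_n^*$, and its equilibrium payoff is $u(x)=\frac{k_n^*x}{nx_0}\wedge1$; see \cite[Propositions~2.3 and~3.11]{NZb}. The numerical study in \cite[Section~5.3]{NZ} suggests that $k_n^*/n-\alpha$ decays approximately like a fractional power of $n$. In fact,
\[
\frac{k_n^*}{n}-\alpha\sim\sqrt{\frac{2\alpha(1-\alpha)\log n}{n}}.
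\]
Indeed, Theorem~\ref{th:design} and the two lemmas force $F(x_*)=y(-(\sqrt2+o(1))L)$. Since $Y_n\le nx_0/k_n^*$ and $b=x_0/\alpha$, we have $k_n^*\le\alpha n+O(\sqrt nL)$, and hence $1/n\le u(x_*)\le1-L^{-4}/C$. On the other hand,
\[
u(x_*)=P\big(\Bin(n-1,1-F(x_*))\le k_n^*-1\big).
\]
Hoeffding's inequality first gives $k_n^*=\alpha n+O(\sqrt nL)$, so that $u(x_*)\ge1/2$ for large $n$. A second application gives $k_n^*=n(1-F(x_*))+O(\sqrt{n\log L})$, which is the claim.
\end{remark}

\end{document}
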